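\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rmin}{r_{\min}}

\title{Dynamic Sampling from a Discrete Probability Distribution\\ with a Static Table of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a changing set of events, each with probability proportional to its rate, when all rates lie in a known interval $[\rmin,\rmax]$. D'Ambrosio, Bodlaender and Barkema proved that amortized constant update time can be combined with expected constant sampling time as soon as the total rate is of order at least $\rmax\log(\rmax/\rmin)$. Their method keeps two dynamic Acceptance-Rejection structures, one on top of the other.

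We give a simpler proof of their full time bounds, in which the top level is not dynamic. Every group of events receives the same number of spare places, so a static table of the groups stays valid long enough to pay for its own rebuilding. The cost of the spare places is a geometric series. The same idea gives their $O(\log\log(\rmax/\rmin))$ sampling bound for arbitrary total rate, with amortized constant time updates.
\end{abstract}

\section{Introduction}

\paragraph*{The problem}
A stochastic simulation repeatedly selects one of $N$ events with probability proportional to its rate, and then inserts, deletes or modifies a few events. We want both steps to be fast. Write $R$ for the current sum of the rates. The main constant time result of D'Ambrosio, Bodlaender and Barkema \cite[Theorem 7]{DBB} is that, for any parameters $c>1$ and $B\ge\rmax$, their Two Levels Acceptance-Rejection method inserts and deletes in amortized constant time and samples in expected time
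\begin{equation}\label{eq:main}
O\left(c+\frac{B\log_c(\rmax/\rmin)}{R}\right).
\end{equation}

\paragraph*{An illustrative example}
Suppose that the rates span nine orders of magnitude. Sorting the events into groups whose rates agree within a factor of two gives $30$ groups, and rejection sampling inside a group is fast. The difficulty is the choice of the group. A static table, such as Walker's Alias table \cite{Walker}, makes this choice in constant time, but the first update puts it out of date.

Slepoy, Thompson and Plimpton \cite{STP} therefore search through the current totals of the groups. The Two Levels method of \cite{DBB} avoids the search by cutting each total into bins of value $B$ and one partial bin. With $g$ groups there are at most $R/B+g$ bins, so rejection sampling finds a group in at most $1+Bg/R$ expected rounds, and a second rejection loop finds the event. This count is short. The work lies in keeping the bins exact: they form a dynamic array and a doubly linked list per group, and an update may create or destroy a bin and carry a remainder to its neighbor. Allendorf's Proposal Array \cite{Allendorf} is a dynamic table of a similar kind. More elaborate hierarchies need no lower bound on $R$. Hagerup, Mehlhorn and Munro \cite{HMM} reach constant time for polynomially bounded integer rates, and Matias, Vitter and Ni \cite{MVN} reach expected time $O(\log^*N)$ in general, or a constant with additional lookup tables.

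We return to the static table, and build it as if every group had $29$ more events than it really has. It then survives any $29$ updates, and we can afford to rebuild it on the thirtieth. There are $870$ imaginary events, but together they weigh at most $29\,\rmax(1+\frac12+\frac14+\cdots)=58\,\rmax$. Drawing one of them is just a rejection. This is the whole argument.

\paragraph*{Our main contributions}
Theorem~\ref{thm:main} proves the guarantees of \cite[Theorem 7]{DBB}, for all $c$ and $B$ and under the same hypotheses, by replacing the data structure with a simpler one. The group totals, the bins, the linked lists, the carries and the second rejection loop all disappear. Between rebuilds, an update touches one array of events and a counter. Apart from dynamic arrays, the proof uses no outside result. Theorem~\ref{thm:small}, which is not needed for Theorem~\ref{thm:main}, recovers the other distribution-free multilevel bound of \cite{DBB} and improves its update time.

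The ingredients are known. Grouping by rate appears in \cite{HMM,MVN,STP}, and a table with rounded-up multiplicities in \cite{Allendorf}. Rajasekaran and Ross \cite{RR} reject against fixed upper bounds on the rates, and Thanh, Zunino and Priami \cite{TZP} use upper bounds that are refreshed only when necessary. Schulze \cite{Schulze} combines lists of events, classified by rate, with rejection and with a table method. Closest in its amortization is the Dynamic Alias Table of Berenbrink et al.~\cite{BHKMPT}. It stores an urn with $k$ colors and at least $k^2$ marbles, is adjusted in place at each update, and is rebuilt after $\Omega(k)$ updates. What we add is the observation that, with exponential grouping, an equal reserve in every group is cheap enough to give \eqref{eq:main} without adjusting the table at all.

\paragraph*{Organization of this paper.}
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:structures} describes how events are stored and drawn, and Section~\ref{sec:multi} proves the two theorems. Section~\ref{sec:conclusions} concludes.

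\section{Problem Statement and Assumptions}
\label{sec:problem}

We maintain a finite, initially empty \emph{Event Set} $\mathbb E$. Each event $e$ has a rate $r(e)\in[\rmin,\rmax]$, where $0<\rmin\le\rmax$ are known, and $R=\sum_{e\in\mathbb E}r(e)$. Nothing is assumed about the distribution of the rates, and an operation may depend on the outcomes of earlier samples.

\begin{prob}
Support the following operations on $\mathbb E$:
\begin{itemize}
\item an \emph{update}, which inserts an event with a given rate, or deletes an event given by a pointer;
\item a \emph{sample}, which for nonempty $\mathbb E$ returns each event $e$ with probability $r(e)/R$.
\end{itemize}
\end{prob}

A change of rate counts as two updates. As in \cite{DBB}, we charge constant time for arithmetic on reals (including floors, powers and logarithms), for an array access, and for a uniform random number. The empty structure is set up once, in time proportional to the number of groups.

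\section{Data Structures}
\label{sec:structures}

\paragraph*{Dynamic arrays}
An array that grows and shrinks at its end supports both operations in amortized constant time \cite[Section 17.4]{CLRS}. Each event records its position in its array. We insert an event by appending it, and delete it by moving the last event into its place.

\subsection{Exponential grouping}

Fix a base $c\ge2$ and put
\[
d=\lfloor\log_c(\rmax/\rmin)\rfloor,\qquad u_i=\rmax\,c^{-i}.
\]
The event $e$ belongs to group $i=\lfloor\log_c(\rmax/r(e))\rfloor\in\{0,\dots,d\}$, so that $u_i/c<r(e)\le u_i$. The $n_i$ events of group $i$ are kept in a dynamic array $A_i[0],\dots,A_i[n_i-1]$. We will use two immediate consequences of these definitions:
\begin{equation}\label{eq:sums}
\sum_{i=0}^d n_iu_i\le cR,\qquad\qquad \sum_{i\ge s}u_i\le 2u_s\quad\text{for all }s\ge0.
\end{equation}

\subsection{A single Acceptance-Rejection loop}

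Suppose that each group has been given a \emph{length} $\ell_i\ge n_iu_i$, and let $L=\sum_i\ell_i$. Picture the events of group $i$ placed along the segment $[0,\ell_i)$ at spacing $u_i$. We sample by repeating the following \emph{round}, with fresh random numbers, until it returns an event.
\begin{enumerate}
\item Choose group $i$ with probability $\ell_i/L$.
\item Draw $x$ uniformly from $[0,\ell_i)$ and let $p=\lfloor x/u_i\rfloor$.
\item If $p<n_i$ and $x-pu_i<r(A_i[p])$, return $A_i[p]$.
\end{enumerate}
The usual analysis of rejection sampling applies.

\begin{lemma}\label{lem:loop}
The loop returns $e$ with probability $r(e)/R$, after $L/R$ rounds in expectation.
\end{lemma}

\begin{proof}
A round returns $e=A_i[p]$ exactly when it chooses $i$ and $x\in[pu_i,\,pu_i+r(e))$. This interval lies in $[0,\ell_i)$, because $r(e)\le u_i$ and $(p+1)u_i\le n_iu_i\le\ell_i$. The probability is thus $(\ell_i/L)(r(e)/\ell_i)=r(e)/L$. So each round succeeds with probability $R/L$, and a successful round returns $e$ with probability $r(e)/R$.
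\end{proof}

\section{Multilevel Methods}
\label{sec:multi}

It remains to find lengths that are not too large and for which step 1 is fast.

\subsection{Table of Groups}

At the start, and then after every $(d+1)$-th update, we \emph{rebuild}: we compute
\[
w_i=(n_i+d)\,u_i,\qquad W=\sum_{i=0}^d w_i,\qquad h=\frac{W}{d+1},
\]
and fill a table $T$ with $\lceil w_i/h\rceil$ copies of each index $i$. (If $W=0$, then $d=0$ and $\mathbb E$ is empty, and we leave $T$ empty.) None of these values changes until the next rebuild. The lengths are $\ell_i=h\lceil w_i/h\rceil$, so step 1 consists of reading a uniformly random entry of $T$. We call the arrays $A_i$ together with $T$ the \emph{Table of Groups}.

\begin{thm}[Table of Groups]\label{thm:main}
Let $c>1$ and $B\ge\rmax$. In a Table of Groups with base $\max\{c,2\}$:
\begin{itemize}
\item[(a)] an insertion or deletion takes amortized constant time;
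\item[(b)] a sample takes expected time $\displaystyle O\left(c+\frac{B\log_c(\rmax/\rmin)}{R}\right)$.
\end{itemize}
The implied constants are absolute.
\end{thm}

\begin{proof}
We may assume $c\ge2$, since for $1<c<2$ the bound for base $2$ is at most twice the bound for $c$.
\begin{itemize}
\item[(a)] The table has $\sum_i\lceil w_i/h\rceil\le W/h+d+1=2(d+1)$ entries. A rebuild therefore costs $O(d+1)$, which is shared among $d+1$ updates. Otherwise an update is one operation on a dynamic array.

\item[(b)] At most $d$ updates have occurred since the last rebuild, so each $n_i$ has changed by at most $d$. In terms of the current counts, this says that
\begin{equation}\label{eq:reserve}
n_iu_i\le w_i\le(n_i+2d)\,u_i.
\end{equation}
Hence $\ell_i\ge w_i\ge n_iu_i$, and Lemma~\ref{lem:loop} applies. Moreover $L=h|T|\le2W$, and $W\le cR+4d\,\rmax$ by \eqref{eq:reserve} and \eqref{eq:sums}. Each round takes constant time, and the expected number of rounds is
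\[
\frac LR\le 2c+\frac{8d\,\rmax}{R}\le 2c+\frac{8B\log_c(\rmax/\rmin)}{R}.\qedhere
\]
\end{itemize}
\end{proof}

In particular, for $c=2$ and $R\ge d\,\rmax$ a sample needs at most $12$ rounds in expectation, whatever the rates are.

\subsection{Small total rate}

For arbitrary $R$, the Tree of Groups of \cite[Theorem 4]{DBB} samples and updates in time logarithmic in the number of groups. The spare places make the tree unnecessary as well. When $R$ is small they are too expensive only in the heavy groups, and few of those can be nonempty. Scanning the heavy groups first is a familiar device; see, for example, \cite{ZJW,HM}.

We take $c=2$ and make two additions: we keep the value of $R$ up to date, and each rebuild also stores the partial sums of $w_0,\dots,w_d$.

\begin{thm}\label{thm:small}
With these additions:
\begin{itemize}
\item[(a)] an insertion or deletion takes amortized constant time;
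\item[(b)] a sample takes expected time $O(\log(2+\log_2(\rmax/\rmin)))$, for every $R>0$.
\end{itemize}
\end{thm}

\begin{proof}
\begin{itemize}
\item[(a)] The additions cost $O(1)$ per update and $O(d+1)$ per rebuild.

\item[(b)] Let $s\ge0$ be the least integer with $u_s\le R/(d+1)$; it may exceed $d$. Use the lengths $\ell_i=n_iu_i$ for $i<s$ and $\ell_i=w_i$ for $i\ge s$. By \eqref{eq:reserve} they are admissible in Lemma~\ref{lem:loop}, and by \eqref{eq:reserve} and \eqref{eq:sums} we have $L\le2R+4d\,u_s\le6R$. So at most six rounds are expected.

A nonempty group $i<s$ satisfies $R/(d+1)<u_i<2R$. This confines $i$ to at most $2+\log_2(d+1)$ consecutive indices, whose endpoints are computed from $R$ in constant time. We obtain $L$ from these groups and the stored partial sums. To perform step 1, draw a uniform number in $[0,L)$ and locate it by scanning these groups and, if it lies beyond them, by binary search in the partial sums of the groups $i\ge s$. A round thus takes time $O(\log(d+2))$.\qedhere
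\end{itemize}
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The bounds of the Two Levels Acceptance-Rejection method do not require a dynamic top level. A table of at most $2(d+1)$ entries, rebuilt on a fixed schedule, is enough, because $d$ spare places in every group weigh at most $2d\,\rmax$ in total.

The Table of Groups of Theorem~\ref{thm:main} also keeps no running sums of rates, as every table is computed afresh from integer counts. Rounding errors therefore cannot accumulate from one table to the next, which is of interest given the numerical drift that Hafner and Meligrana \cite{HM} observed in other dynamic samplers. We have not run experiments, and we make no claim about speed in practice. Finally, the reserve need not be the same in all groups, and knowledge of the rate distribution might be used to choose it more economically.

\end{document}
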